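\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rmk}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\supp}{supp}

\title{\bf The Exact $H_\infty$ Threshold for Linear Feedback Attacks to Sustain
Oscillations in Contracting, Lipschitz, Analytic Systems}
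\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linearization of a nonlinear system tells an adversary how much linear feedback gain makes the equilibrium unstable. Far less gain may suffice to sustain a large oscillation. We determine the exact threshold for systems that are real analytic, globally Lipschitz and incrementally exponentially stable, with a linear output. It is the reciprocal of the $L^2$ gain of the nonlinear system, optimized over scalar dynamic scalings. Every stable, finite-dimensional linear attack of smaller $H_\infty$ norm leaves the origin globally asymptotically stable. Our main result is the converse: within any larger budget there is such an attack, unstructured and strictly proper, whose closed loop has a nonconstant periodic solution with no external input. For these systems, the mere absence of periodic solutions over an open ball of attacks therefore implies global asymptotic stability over that ball.
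\end{abstract}

\section{INTRODUCTION}

An adversary who can read some signals of a system and write to others can close a new feedback loop around it. The least gain that makes this loop misbehave is a measure of vulnerability. For a stable linear system $G$ it equals $1/\|G\|_{H_\infty}$ \cite{ZDG}. Glenn and Reid \cite{GR} ask what this number means for the internal state of a nonlinear system with linearization $G$. They show that a linear time-invariant (LTI) attack of exactly this size may leave the equilibrium asymptotically stable, while a slightly larger one makes it unstable. Their analysis is local. It leaves open how small an LTI attack can be and still keep some trajectories from returning to the equilibrium.

Existing converse theorems do not settle this question. Shamma \cite{Shamma} and Shamma and Zhao \cite{SZ} prove necessity of small gain conditions for nonlinear plants with fading memory, but allow the perturbation to be nonlinear or time-varying. For linear plants with structured uncertainty, scaled small gain conditions are exact against time-varying \cite{MT} or slowly time-varying \cite{PT} perturbations. Further converse theorems appear in \cite{KS,KK}. All of these concern input-output stability. Rigorous harmonic balance \cite{BCMS} does produce oscillations, but it starts from a given loop and a sufficiently accurate approximate solution.

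This paper makes three contributions, for real analytic, globally Lipschitz, incrementally exponentially stable systems with a linear output.
\begin{itemize}
\item We prove that the infimal norm of a finite-dimensional LTI attack that destroys global asymptotic stability is the reciprocal of the optimally scaled $L^2$ gain.
\item We prove that this loss of stability can always be realized by an exact, nonconstant periodic solution of the autonomous closed loop.
\item We show by example that the threshold can be arbitrarily far from both the linearized bound and the unscaled small gain bound.
\end{itemize}

The proof borrows several ideas. Separating convex sets of power spectra goes back to \cite{MT,PT}, and solving for neglected harmonics by contraction is standard in harmonic balance. One duality step is modeled on the Gaussian proof of the little Grothendieck inequality \cite{Pisier}. We also use a theorem of Rojas-Le\'on \cite{RL} on Gauss sums, stated in Section \ref{sec:merge}.

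\section{PROBLEM FORMULATION}

Following \cite{GR}, we start from an exposed system
\begin{equation}\label{plant}
\dot x=f(x,w),\qquad r=Cx,
\end{equation}
with state $x\in\R^n$, in which the adversary writes $w\in\R^m$ and reads $r\in\R^p$.

\begin{asm}\label{asm}
The map $f$ is real analytic and globally Lipschitz, and $f(0,0)=0$. There are $c_0,\alpha>0$ such that any two solutions of \eqref{plant} satisfy, for $t\ge s$,
\[
|x(t)-x'(t)|\le c_0e^{-\alpha(t-s)}|x(s)-x'(s)|
+c_0\int_s^te^{-\alpha(t-\tau)}|w(\tau)-w'(\tau)|\,d\tau .
\]
\end{asm}

The inequality holds, for example, if $Pf_x+f_x^TP\preceq-I$ everywhere for some constant $P\succ0$. It makes $A=f_x(0,0)$ Hurwitz. With $B=f_w(0,0)$, the linearization is $G(s)=C(sI-A)^{-1}B$.

\begin{defn}
An \emph{attack} is a real, finite-dimensional LTI system $\Delta=(\tilde A,\tilde B,\tilde C,\tilde D)$ with $\tilde A$ Hurwitz. Its closed loop is
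\begin{equation}\label{loop}
\dot x=f(x,\tilde C\tilde x+\tilde DCx),\qquad
\dot{\tilde x}=\tilde A\tilde x+\tilde BCx .
\end{equation}
\end{defn}

An input on $\R$ with $\sup_t\int_t^{t+1}|w|<\infty$ produces a unique bounded solution of \eqref{plant}. Write $\cG w$ for its output and $\cN=\cG-G$ for the nonlinear part. Both operators are causal and time-invariant, so they preserve periods. For a kernel $\kappa(t)=c_1e^{-\alpha t}1_{t\ge0}$,
\begin{equation}\label{E1}
|\cG w-\cG w'|+|\cN w-\cN w'|\le\kappa*|w-w'| .
\end{equation}
We write $\lesssim$ for inequality up to a constant factor. Since $f$ is Lipschitz and the output is linear,
\begin{equation}\label{E2}
\|\tfrac{d}{dt}(\cG w-\cG w')\|_2+\|\tfrac{d}{dt}(\cN w-\cN w')\|_2\lesssim\|w-w'\|_2 .
\end{equation}
Moreover, $\cN w$ is the response of $C(sI-A)^{-1}$ to $f(x,w)-Ax-Bw$. For inputs bounded by a fixed constant, Taylor's theorem therefore gives
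\begin{equation}\label{E3}
\|\cN w-\cN w'\|_1\lesssim(\|w\|_2+\|w'\|_2)\|w-w'\|_2,\qquad
\|\cN w\|_2\lesssim\|w\|_4^2 .
\end{equation}
These norms are unnormalized integrals over $\R$, or over one period for periodic signals. The constants do not depend on the period.

We put $\hat w(\omega)=\int w(t)e^{-j\omega t}dt$. For $T$-periodic $w$, we write $w_k$ for the Fourier coefficient at $\omega_k=2\pi k/T$. Periodic inputs are always locally square integrable.

\begin{defn}
The \emph{scaled gain} of \eqref{plant} is
\[
\gamma_*=\inf_D\ \sup_{0\ne w\in L^2}\frac{\|D\cG w\|_2}{\|Dw\|_2},
\]
where $D$ ranges over scalar real rational functions with $D$ and $1/D$ stable and proper.
\end{defn}

Small inputs show that $\gamma_*\ge\|G\|_{H_\infty}$, and equality holds for linear systems.

\section{DESTABILIZATION ANALYSIS}

\begin{thm}\label{main}
Let Assumption \ref{asm} hold.
\begin{itemize}
\item[(i)] If an attack satisfies $\gamma_*\|\Delta\|_{H_\infty}<1$, then the origin of \eqref{loop} is globally asymptotically stable.
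\item[(ii)] If $\gamma_*\rho>1$, then there is an attack with $\tilde D=0$ and $\|\Delta\|_{H_\infty}<\rho$ for which \eqref{loop} has a nonconstant periodic solution.
\end{itemize}
\end{thm}

\begin{cor}
Under Assumption \ref{asm}, the following are equivalent for each $\rho>0$:
\begin{itemize}
\item no attack of norm less than $\rho$ produces a nonconstant periodic solution;
\item every attack of norm less than $\rho$ leaves the origin globally asymptotically stable;
\item $\gamma_*\rho\le1$.
\end{itemize}
\end{cor}

\begin{rmk}
If $\rho\|G\|_{H_\infty}\le1$, the origin remains locally exponentially stable under the attack in (ii), by the linear small gain theorem. No eigenvalue test at the origin reveals the oscillation.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{main}(i)]
This is the usual scaled small gain argument. Choose $D$ whose gain $\gamma$ satisfies $\gamma\|\Delta\|_{H_\infty}<1$. Take a solution of \eqref{loop} with initial state of norm $a$, and extend $w,r$ by zero to negative times. The differences $r-\cG w$ and $w-\Delta r$ have $L^2$ norm $O(a)$. By causality and $D\Delta=\Delta D$, on every interval $[0,t]$,
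\[
\|Dr\|_2\le\gamma\|Dw\|_2+O(a),\qquad
\|Dw\|_2\le\|\Delta\|_{H_\infty}\|Dr\|_2+O(a).
\]
Hence $\|w\|_2+\|r\|_2=O(a)$ on $[0,\infty)$. By Assumption \ref{asm} and stability of $\tilde A$, the state is $O(a)$ and tends to zero.
\end{proof}

For part (ii), it is enough to find one suitable open-loop input.

\begin{defn}
A \emph{seed} is a nonconstant, real, periodic trigonometric polynomial $w$ such that $|w_k|<\rho|(\cG w)_k|$ whenever $w_k\ne0$.
\end{defn}

\begin{lemma}\label{lem:seed}
If a seed exists, then the conclusion of Theorem \ref{main}(ii) holds.
\end{lemma}

If $\rho\|G\|_{H_\infty}>1$, a suitable small sinusoid is a seed. Otherwise we decrease $\rho$ slightly and fix, for the rest of the proof,
\[
1/\gamma_*<\rho_0<\rho_1<\rho,\qquad \rho\|G\|_{H_\infty}<1,\qquad \epsilon=(\rho-\rho_1)/40 .
\]

We need two more constructions. A \emph{family} is a finite list of inputs $w^i$ with a common period, together with a weight $c>0$. Its \emph{line powers} are
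\[
\mu_k=c\sum_i|w^i_k|^2,\qquad \nu_k=c\sum_i|(\cG w^i)_k|^2 .
\]
Its input and output \emph{spectra} are $\sum\mu_k\delta_{\omega_k}$ and $\sum\nu_k\delta_{\omega_k}$. Its \emph{defect} is $\mu_0+\sum_{k\ne0}(\mu_k-\rho_1^2\nu_k)_+$.

\begin{lemma}\label{lem:merge}
Every family can be replaced by a family with one member, with an arbitrarily small increase of the defect and an arbitrarily small change of the input spectrum in the weak topology.
\end{lemma}

A \emph{symbol} is a measurable $X:\R\to\C^{m\times p}$ with $X(-\omega)=\overline{X(\omega)}$ and $\|X(\omega)\|\le\rho_1$. To it we associate $K(\omega)=(I-X(\omega)G(j\omega))^{-1}X(\omega)$. Then $\|K\|\le k_0:=\rho_1/(1-\rho_1\|G\|_{H_\infty})$, and
\begin{equation}\label{XK}
\hat w-X\wh{\cG w}=(I-XG)(\hat w-K\wh{\cN w}).
\end{equation}
A \emph{packet} in a compact set $\cB=-\cB$ is a real input whose Fourier transform is smooth and supported in $\cB$.

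\begin{lemma}\label{lem:close}
Let $X$ be a continuous symbol, and let $w_1,\dots,w_M$ be packets in $\cB\neq\emptyset$. If
\begin{equation}\label{point}
\sum_i|\hat w_i-K\wh{\cN w_i}|^2<\epsilon^2\sum_i|\wh{\cN w_i}|^2
\end{equation}
at every point of $\cB$, then a seed exists.
\end{lemma}

Lemmas \ref{lem:seed}--\ref{lem:close} are proved in Section \ref{sec:constr}. Here we use them as follows. Duality and Lemma \ref{lem:merge} give signals that close the loop up to a small relative residual. The nonlinearity moves power between frequencies, so the plant can supply this residual itself unless the limiting spectrum is discrete. A discrete spectrum is then spread out by varying the period.

\subsection{Balanced Spectra}

Let $\mathcal C$ be the weak-$*$ closed convex cone generated by the pairs of input and output spectra of periodic inputs, as measures on $\bar\R=\R\cup\{\infty\}$. By \eqref{E1} and \eqref{E2}, every $(\mu,\nu)\in\mathcal C$ satisfies $\int(1+\omega^2)d\nu\lesssim\mu(\bar\R)$. Call the pair \emph{$\rho_i$-balanced} if $\mu\le\rho_i^2\nu$. A balanced pair has no mass at infinity.

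\begin{lemma}\label{lem:bal}
There is a nonzero $\rho_0$-balanced pair.
\end{lemma}

\begin{proof}
Otherwise the compact convex set $\{\rho_0^2\nu-\mu:(\mu,\nu)\in\mathcal C,\ \mu(\bar\R)=1\}$ misses the closed cone of nonnegative measures. By separation, some continuous nonnegative function on $\bar\R$ has integral at most $-1$ against every measure in this set. We may take the function even. Approximate it uniformly by a polynomial in $1/(1+\omega^2)$ that is positive on $\bar\R$, and factor that polynomial as $|D(j\omega)|^2$ with $D$ admissible.

Then $\rho_0\|D\cG w\|_2\le\|Dw\|_2$ for all periodic $w$. Periodizing with a long period gives the same bound for compactly supported $w$, and density extends it to $L^2$. This contradicts $\gamma_*\rho_0>1$.
\end{proof}

For $T\ge L\ge1$ put
\[
p_k(\omega)=\frac1{LT}\Big|\int_0^Le^{j(\omega-\omega_k)t}dt\Big|^2 .
\]
We have $p_k\le L/T$ and $\sum_kp_k=1$. For fixed $h>0$, the sum over $|\omega_k-\omega|>h$ tends to zero uniformly as $L\to\infty$.

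\begin{lemma}\label{lem:window}
For each nonzero balanced pair $(\mu,\nu)$ there is a $T$-periodic family with
\[
\sum_k\Big(\Big|\mu_k-\int p_k\,d\mu\Big|+\Big|\nu_k-\int p_k\,d\nu\Big|\Big)\lesssim L^{-1/2}\mu(\R).
\]
\end{lemma}

\begin{proof}
First consider the pair of a single periodic input $w$, balanced or not, and let $r=\cG w$. Let $w^s,r^s$ be the $T$-periodic signals equal to $w(s+t),r(s+t)$ on $[0,L)$ and to zero on $[L,T)$. Average over $s$ in a period of $w$, with weight $T/L$. The averaged line powers of $w^s$ and $r^s$ are exactly $\int p_kd\mu$ and $\int p_kd\nu$.

By \eqref{E1}, the root mean square over $s$ of $\cG w^s(t)-r^s(t)$ is $\lesssim\mu(\R)^{1/2}e^{-\alpha t}$ on $[0,L)$, and $\lesssim\mu(\R)^{1/2}e^{-\alpha(t-L)}$ on $[L,T)$. The weighted power of this difference is thus $\lesssim\mu(\R)/L$. Cauchy--Schwarz gives the required bound for the average.

The bound passes to finite positive combinations. Riemann sums and repetition of members turn these into families, with arbitrarily small extra error. Finally, let such combinations converge to a balanced pair. The nonnegative sequences $(\int p_kd\mu)_k$ and $(\int p_kd\nu)_k$ converge termwise. Their sums converge to the sums of the limits, since the limit pair has no mass at infinity. Hence they converge in $\ell^1$.
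\end{proof}

For any vectors $a,b$ there is a matrix $X$, real if $a,b$ are real, with
\begin{equation}\label{fit}
\|X\|\le\rho_1,\qquad |a-Xb|^2\le(|a|^2-\rho_1^2|b|^2)_+ .
\end{equation}
Indeed, one sends $b$ to the vector of length $\min(|a|,\rho_1|b|)$ in the direction of $a$. When applying this to Fourier coefficients, we choose conjugate matrices at $\pm k$.

\begin{lemma}\label{lem:approx}
Let $(\mu,\nu)$ be $\rho_1$-balanced with $\mu(\R)=1$. There are a symbol $X$ and nonzero inputs $u_i\in L^2$ such that
\[
\frac{\|\hat u_i-K\wh{\cN u_i}\|_2}{\|\hat u_i\|_2}\to0,\qquad
\frac{|\hat u_i|^2d\omega}{\|\hat u_i\|_2^2}\to\mu\quad\text{weakly}.
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:window} with $T=L^2\to\infty$ gives families whose defects tend to zero and whose input spectra tend to $\mu$. By Lemma \ref{lem:merge}, we may assume that the $i$th family has a single member $w^i$. Select a finite symmetric set of harmonics outside which $w^i$ and $\cG w^i$ have weighted power $o(1)$. Fit matrices at these harmonics by \eqref{fit}.

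We now proceed inductively. Let $E_i$ be a symmetric union of small disjoint intervals around the selected frequencies, and let $X^i$ equal the fitted matrix on each interval. Put $u_i=w^i1_{[0,L_i]}$ and $P_i=|\hat u_i|^2+|\wh{\cG u_i}|^2$. As $L_i\to\infty$, the difference $\cG u_i-(\cG w^i)1_{[0,L_i]}$ stays bounded in $L^2$, and each truncated harmonic concentrates in its own interval. So we can choose $L_i$ with
\[
\int_{E_i}|\hat u_i-X^i\wh{\cG u_i}|^2+\int_{\R\setminus E_i}P_i=o(\|\hat u_i\|_2^2).
\]
At each later stage $l$, take $E_l$ so small that $\int_{E_l}P_i\le2^{-l}\|\hat u_i\|_2^2$ for all $i<l$. Define $X=X^i$ on $E_i\setminus\bigcup_{l>i}E_l$, and $X=0$ elsewhere. The claim follows from \eqref{XK}.
\end{proof}

\subsection{Frequency Mixing}

For $\hat w\in L^1\cap L^\infty$ with $\|\hat w\|_1$ small, there is a Volterra expansion \cite{Rugh}
\begin{equation}\label{volterra}
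\wh{\cN w}(\omega)=\sum_{q\ge2}\int_{\xi_1+\dots+\xi_q=\omega}
H_q(\xi)[\hat w(\xi_1),\dots,\hat w(\xi_q)]\,d\xi_1\cdots d\xi_{q-1}.
\end{equation}
It is obtained by substituting the Taylor series of $f$ into the Fourier transform of \eqref{plant}, and the method of majorants gives $\|H_q\|\le c^q$. We take the kernels symmetric. Each is a finite sum of products of Taylor coefficients and resolvents $(j\sum_{l\in S}\xi_l\,I-A)^{-1}$. In particular, it is rational and globally Lipschitz on $\R^q$.

Let $Z_0$ be the set of $\omega$ for which every $H_q$ vanishes identically on the hyperplane $\sum\xi_l=\omega$. It is symmetric. For positive integers $J$, put
\[
\Omega=\R\setminus Z_0,\qquad
\cB_J=\{\omega:|\omega|\le J,\ \operatorname{dist}(\omega,Z_0)\ge1/J\}.
\]

\begin{lemma}\label{lem:easy}
The set $Z_0$ is finite. There is a compact symmetric $F\subset\Omega$ such that, for all $w,w'\in L^2$,
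\[
\|1_{\R\setminus F}(\wh{\cN w}-\wh{\cN w'})\|_2\le\frac{1}{2k_0}\|\hat w-\hat w'\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\omega_0\in Z_0$, and let $w$ be smooth with compact support. The function $\lambda\mapsto\wh{\cN(\lambda w)}(\omega_0)$ is analytic on $\R$. Indeed, near each real $\lambda$ the solution is holomorphic in $\lambda$ on any fixed finite time interval. After a long enough interval, it lies in a complex neighborhood of the origin where it decays at a uniform exponential rate.

By \eqref{volterra} this function vanishes for small $\lambda$, and so for all $\lambda$. Hence $\wh{\cN w}(\omega_0)=0$ for every $w\in L^1$, by \eqref{E1}. If all $H_q$ were zero, we would get $\cN=0$, contrary to $\gamma_*>\|G\|_{H_\infty}$. A nonzero rational function vanishes on only finitely many parallel hyperplanes, so $Z_0$ is finite.

For compactly supported $w,w'\in L^2$, set $Y(t)=\int_{-\infty}^te^{-j\omega_0\tau}(\cN w-\cN w')\,d\tau$. Switching both inputs off at time $t$ does not change $Y(t)$, and the integral over all of $\R$ is still zero. Thus $Y(t)$ is minus the integral over $[t,\infty)$ for the switched-off inputs. By \eqref{E1}, $|Y|\le\alpha^{-1}\kappa*|w-w'|$. Consequently
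\[
\|(\wh{\cN w}-\wh{\cN w'})/(\omega-\omega_0)\|_2\lesssim\|\hat w-\hat w'\|_2 .
\]
This controls frequencies near $Z_0$, while \eqref{E2} controls high frequencies. Take $F=\cB_J$ with $J$ large, and extend to $L^2$ by density.
\end{proof}

For a measurable $d\ge0$, let $Z(d)$ be the closed set of $\omega\in\R$ such that $d$ has essential infimum zero on every neighborhood of $\omega$.

\begin{lemma}\label{lem:weight}
Suppose that no seed exists. For large $J$, let $X_J$ be continuous symbols supported in $\cB_J$, with associated $K_J$. Then there are functions $d_J\ge0$, supported in $\cB_J$ and uniformly bounded on each compact subset of $\Omega$, such that
\begin{equation}\label{cert}
\epsilon^2\int|\wh{\cN w}|^2d_J\le\int|\hat w-K_J\wh{\cN w}|^2d_J
\end{equation}
for all $w\in L^2$ with $\supp\hat w\subset\cB_J$. A subsequence converges weak-$*$ on compact subsets of $\Omega$ to a function $d$, and $Z(d)$ has no accumulation point in $\R$.
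\end{lemma}

\begin{proof}
\emph{Step 1: Separation.} Consider the continuous functions $\epsilon^2|\wh{\cN w}|^2-|\hat w-K_J\wh{\cN w}|^2$ on $\cB_J$, where $w$ is a packet in $\cB_J$. No positive combination of them is strictly positive. Otherwise we could make its coefficients rational, repeat packets, and apply Lemma \ref{lem:close}.

Separation gives a nonzero nonnegative measure $d_J$ on $\cB_J$ that satisfies \eqref{cert} for packets. We may take it even. By \eqref{E3} and uniform approximation, \eqref{cert} holds whenever $\hat w$ is continuous and vanishes off $\cB_J$.

\emph{Step 2: A mixing inequality.} Call $\xi\in\Omega^q$ a \emph{mixing tuple} if $H_q(\xi)\ne0$ and all kernels of orders $2,\dots,q-1$ vanish on their hyperplanes with sum $\sum\xi_l$. Given $\omega\in\Omega$, take the least order that does not vanish there. Mixing tuples of that order are dense in the hyperplane with sum $\omega$.

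Write $I_h(\omega)=[\omega-h,\omega+h]$ and fix a mixing tuple. We claim that for all small $\delta>0$ there is $c$, independent of $J$, such that
\begin{equation}\label{mix}
d_J\Big(I_h\Big(\sum_l\xi_l'\Big)\Big)\le c\sum_ld_J(I_h(\xi'_l))
\end{equation}
whenever $0<h<\delta$, $|\xi_l'-\xi_l|<\delta$, and $I_{2\delta}(\xi_l)\subset\cB_J$ for all $l$.

Choose vectors $v_l$ with $H_q(\xi)[v_1,\dots,v_q]\ne0$. Let $\varphi\ge0$ be smooth, even, and positive exactly on $(-1,1)$, and let $\varphi_h=h^{-1}\varphi(\cdot/h)$. For $a>0$ and unimodular $z_1,\dots,z_q$, put
\[
\hat u(\omega)=a\sum_l\big(z_lv_l\,\varphi_h(\omega-\xi'_l)+\overline{z_lv_l}\,\varphi_h(\omega+\xi'_l)\big).
\]
The norm $\|\cdot\|_1+h\|\cdot\|_\infty$ is submultiplicative under convolution, and $\hat u$ has norm $O(a)$. By \eqref{volterra}, for small $a$ we can solve
\[
\hat w=\hat u+K_J\wh{\cN w}
\]
by contraction among continuous, conjugate symmetric functions vanishing off $\cB_J$. The difference $\hat w-\hat u$ has norm $O(a^2)$. All constants are uniform in $h$, $z$, $\xi'$ and $J$.

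Evaluate \eqref{volterra} at $\omega\in I_h(\sum\xi'_l)$. The kernels of order below $q$ are Lipschitz and vanish on a nearby hyperplane, so they contribute $O(a^2\delta/h)$. Orders above $q$ contribute $O(a^{q+1}/h)$, as does replacing $w$ by $u$ in order $q$. Averaging over independent uniform phases gives
\[
\E\big[\bar z_1\cdots\bar z_q\,\wh{\cN w}(\omega)\big]
=q!\,a^qH_q(\xi)[v_1,\dots,v_q]\,\varphi_h^{*q}\Big(\omega-\sum\xi_l'\Big)
+O\Big(\frac{a^{q+1}+a^2\delta}{h}\Big).
\]
We have $\varphi_h^{*q}\gtrsim1/h$ on $[-h,h]$. Choosing first $a$ and then $\delta$ small, we get $\E|\wh{\cN w}|^2\gtrsim h^{-2}$ on $I_h(\sum\xi_l')$. On the other hand, $|\hat u|^2\lesssim h^{-2}$, and $\hat u$ vanishes off the intervals $I_h(\pm\xi_l')$. Averaging \eqref{cert} proves \eqref{mix}.

\emph{Step 3: Compactness.} Let $|\omega-\sum\xi_l|<\delta/2$. In \eqref{mix}, take $\xi'_l=\xi_l+t$ for $l\ge2$ and $\xi_1'=\omega-\sum_{l\ge2}\xi'_l$. Integration over $|t|<\delta/(2q)$ gives
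\begin{equation}\label{dens}
d_J(I_h(\omega))\lesssim h\sum_ld_J(I_{2\delta}(\xi_l)).
\end{equation}
So $d_J$ has a bounded density near $\sum\xi_l$.

Fix $W>1$ with $Z_0\subset(1-W,W-1)$, let $U=\{W\le|\omega|\le10W\}$, and take $J\ge10W$. For any $q\ge2$, every real $\omega$ is a sum of $q$ numbers with moduli in the open interval
\[
\big(W,\ \max(10W,\tfrac23|\omega|)\big).
\]
To see this, use pairs $\pm2W$ to reduce to $q=2$ or $3$. If $|\omega|>qW$, split $\omega$ equally. Otherwise use $(\omega+4W,-4W)$ or $(\omega+6W,-3W,-3W)$.

By density, each $\omega\in\Omega$ is the sum of a mixing tuple with moduli in that interval. Cover a compact $F'\subset\cB_J$ by finitely many of the neighborhoods in \eqref{dens}. The density on $F'$ is then bounded by a constant times the mass of $\{W\le|\omega|\le\max(10W,\frac23\max_{F'}|\cdot|)\}$. After finitely many iterations,
\[
d_J\le c_{F'}\,d_J(U)\quad\text{on }F',
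\]
with $c_{F'}$ independent of $J$.

The choice $F'=\cB_J$ shows that $d_J$ is a bounded function and that $d_J(U)>0$. Thus \eqref{cert} extends to $L^2$ inputs by density. Normalize $d_J(U)=1$. A diagonal subsequence converges to some $d$ with $\int_Ud=1$.

\emph{Step 4: The zero set.} Choose the representative $d(\omega)=\limsup_{h\to0}\frac1{2h}\int_{I_h(\omega)}d$ on $\Omega$. By \eqref{mix},
\begin{equation}\label{mix2}
d\Big(\sum\xi'_l\Big)\le c\sum d(\xi'_l)
\end{equation}
throughout a neighborhood of each mixing tuple. The set $Z=Z(d)$ is symmetric. By Steinhaus's theorem, the sum of two sets of positive measure contains an interval. Hence \eqref{mix2} implies:
\begin{itemize}
\item[($*$)] If all entries of a mixing tuple lie in $Z$, then for every $t>0$ there are open intervals arbitrarily near its sum on which $d<t$. In particular, the sum lies in $Z$.
\end{itemize}

Suppose that $Z$ has an accumulation point. Let $q$ be the least order with $H_q\not\equiv0$. There is a nonzero polynomial $P$ such that every $\xi$ with $P(\xi)\ne0$ is a mixing tuple. Take an infinite $S\subset Z$ of small diameter. A nonzero polynomial cannot vanish on a product of infinite sets. So there are $a,a'\in S^{q-1}$ with
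\[
P(\cdot,a)\not\equiv0,\qquad P(\cdot,a')\not\equiv0,\qquad
\beta:=\sum a_l-\sum a_l'\ne0 .
\]
By ($*$) and symmetry, translation by $\pm\sum a_l$ or $\pm\sum a'_l$ maps all but finitely many points of $Z$ into $Z$. The same then holds for $\pm\beta$. Being bounded and infinite, $S$ meets infinitely many cosets of $\beta\Z$. One of them has no exceptional point, and so lies entirely in $Z$. Since $\beta$ can be arbitrarily small and $Z$ is closed, $Z=\R$.

Now ($*$) shows that the interior of $\{d<t\}$ is dense for every $t>0$. Given $\omega\in\Omega$, perturb a mixing tuple with sum $\omega$, keeping the sum fixed, so that every entry lies in this dense open set. Then $d(\omega)\le cqt$ by \eqref{mix2}. Letting $t\to0$ gives $d=0$, contrary to $\int_Ud=1$.
\end{proof}

\begin{lemma}\label{lem:discrete}
If no seed exists and $(\mu,\nu)$ is $\rho_1$-balanced, then $\supp\mu$ has no accumulation point in $\R$.
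\end{lemma}

\begin{proof}
We may assume $\mu(\R)=1$. Take $X$ and $u_i$ from Lemma \ref{lem:approx}. By mollifying and cutting off, choose continuous symbols $X_J$ supported in $\cB_J$ with $X_J\to X$ almost everywhere. Take $d_J,d$ from Lemma \ref{lem:weight} and $F$ from Lemma \ref{lem:easy}, and let $\cB_J\supset F$.

For $u\in L^2$, put $e=\hat u-K_J\wh{\cN u}$. The map
\[
\hat w\mapsto1_F\hat u+1_{\R\setminus F}K_J\wh{\cN w}
\]
is a $\frac12$-contraction on $L^2$ and moves $\hat u$ by at most $\|e\|_2$. Its fixed point is supported in $\cB_J$ and satisfies $\|\hat w-\hat u\|_2\le2\|e\|_2$. The new residual $e'=\hat w-K_J\wh{\cN w}$ vanishes off $F$, and $\|e'\|_2\lesssim\|e\|_2$.

The $d_J$ are uniformly bounded on $F$, so \eqref{cert} gives $\int|\wh{\cN w}|^2d_J\lesssim\|e\|_2^2$. Write $\hat u=(\hat u-\hat w)+e'+K_J\wh{\cN w}$. For each compact $F'\subset\Omega$ we obtain $\int_{F'}|\hat u|^2d_J\le c_{F'}\|e\|_2^2$, with $c_{F'}$ independent of $u$ and $J$. Letting $J\to\infty$ along the subsequence,
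\[
\int_{F'}|\hat u|^2d\le c_{F'}\|\hat u-K\wh{\cN u}\|_2^2 .
\]
Apply this to $u_i$. Near any point outside $Z(d)\cup Z_0$, the function $d$ has a positive essential lower bound, so $\mu$ vanishes there. Thus $\supp\mu\subset Z(d)\cup Z_0$.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
By Lemma \ref{lem:seed}, it suffices to derive a contradiction from the assumption that no seed exists. Let $(\mu,\nu)$ be the pair in Lemma \ref{lem:bal}. By Lemma \ref{lem:discrete}, $\supp\mu$ consists of atoms, finitely many in each bounded interval.

Choose a large $W\notin\supp\mu$. By \eqref{E2}, we may assume that $\cG$ followed by projection onto $|\omega|>W$ has Lipschitz constant at most $1/(2\rho_1)$ on inputs of any given period. We may also assume that $S=\supp\mu\cap[-W,W]$ contains a nonzero point, unless $\supp\mu=\{0\}$.

By Dirichlet's approximation theorem, we can let $T\to\infty$ with $e^{j\omega T}\to1$ for all $\omega\in S$. Apply Lemma \ref{lem:window} with $L=T$, and let $k(\omega)$ index the harmonic nearest to $\omega\in S$. Then $p_{k(\omega)}$ converges pointwise to the indicator of $\{\omega\}$. Therefore
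\begin{equation}\label{atoms}
\mu_{k(\omega)}\to\mu(\{\omega\})>0,\qquad
\nu_{k(\omega)}\to\nu(\{\omega\})\ge\rho_0^{-2}\mu(\{\omega\}).
\end{equation}
The other harmonics in $[-W,W]$ have total input power $o(1)$, and $\sum_k(\mu_k-\rho_1^2\nu_k)_+=o(1)$.

\emph{Case 1: $\supp\mu\ne\{0\}$.} Stack the members of the family into one vector $w$, with $\cG$ acting on each member. Fit matrices $X_k$ to $w_k$ and $(\cG w)_k$ by \eqref{fit}. Define a new family $w'$, with the same weight, by
\[
w'_k=\begin{cases}
w_k,&k=k(\omega)\text{ for some }\omega\in S,\\
X_k(\cG w')_k,&|\omega_k|>W,\\
0,&\text{otherwise.}
\end{cases}
\]
The right side is a $\frac12$-contraction and moves $w$ by $o(1)$ in the weighted root mean square norm. So $w'$ exists and lies within $o(1)$ of $w$. By \eqref{atoms} and $\rho_0<\rho_1$, its spectra are exactly $\rho_1$-balanced once $T$ is large and all $e^{j\omega T}$ are close to $1$. Its input spectrum then has an atom at $2\pi k(\omega)/T$ for each $\omega\in S$.

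These conditions hold on an open interval of values of $T$. For a nonzero $\omega\in S$, the atoms so obtained fill an interval. A summable positive combination of countably many such pairs is $\rho_1$-balanced, and its support contains an interval. This contradicts Lemma \ref{lem:discrete}.

\emph{Case 2: $\supp\mu=\{0\}$.} Let $R(a)$ be the constant response to the constant input $a$. The Jacobian $f_x$ is Hurwitz at every equilibrium, so $R$ is smooth. Replacing each member of the family by its mean is a change of size $o(1)$. By \eqref{atoms}, some constant $a$ therefore satisfies $|a|<\rho|R(a)|$.

The function $h(\lambda)=\rho|R(\lambda a)|-\lambda|a|$ has $h(0)=0<h(1)$. Apply the mean value theorem after its last zero in $[0,1]$. This gives $\lambda$ with $h(\lambda)>0$ and $h'(\lambda)>0$, so that $\rho\|R'(\lambda a)\|>1$. The matrix $R'(\lambda a)$ is the static gain of the linearization at the corresponding equilibrium. That linearization thus has gain above $1/\rho$ at some $\omega>0$, in some direction $v$. For small $\eta>0$, the input $\lambda a+\eta\Re(ve^{j\omega t})$ is a seed, a contradiction.
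\end{proof}

\section{CONSTRUCTION OF FEEDBACK ATTACKS}\label{sec:constr}

It remains to prove Lemmas \ref{lem:seed}--\ref{lem:close}. Their proofs do not use Lemmas \ref{lem:bal}--\ref{lem:discrete}.

\subsection{From a Seed to an Attack}

The attack is a bank of narrow band-pass filters, one for each harmonic of the seed.

\begin{proof}[Proof of Lemma \ref{lem:seed}]
Let $w$ be a seed of period $T$, and let $\Lambda=\{k:w_k\ne0\}$. For real $u$ in a small closed ball about $w$ in $L^2(0,T)$, the matrices
\[
X_k(u)=\frac{w_k(\cG u)_k^*}{|(\cG u)_k|^2},\qquad k\in\Lambda,
\]
are Lipschitz in $u$ and have norms at most some $\rho'<\rho$. Put $h_l(s)=\eta/(s-j\omega_l+\eta)$ with $\eta>0$ small. The matrix $[h_l(j\omega_k)]_{k,l\in\Lambda}$ is $I+O(\eta)$. So there are unique $Y_l(u)$ for which
\[
\Delta_u(s)=\sum_{l\in\Lambda}Y_l(u)h_l(s)
\]
satisfies $\Delta_u(j\omega_k)=X_k(u)$ on $\Lambda$. Uniqueness gives $Y_{-l}=\overline{Y_l}$. Thus $\Delta_u$ is real, stable and strictly proper. At each frequency, all but at most one of the $h_l$ are $O(\eta)$, so $\|\Delta_u\|_{H_\infty}\le\rho'+O(\eta)<\rho$.

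At harmonics outside $\Lambda$, every $h_l$ is $O(\eta)$. Hence $\Delta_u\cG u$ equals $w$ plus a term whose size and Lipschitz constant in $u$ are $O(\eta)$. By contraction there is a fixed point $u=\Delta_u\cG u$. It agrees with $w$ on $\Lambda$, so it is nonconstant. The periodic steady states of \eqref{plant} and of $\Delta_u$ together solve \eqref{loop}.
\end{proof}

\subsection{Merging a Family into One Input}\label{sec:merge}

Playing two inputs in succession creates cross terms in the spectrum, and these can increase the defect. We remove them by playing many copies with time shifts taken from characters of a finite field. For a multiplicative character $\chi$ of $\F_q$, let $g(\chi)=\sum_{y\ne0}\chi(y)\psi(y)$, where $\psi$ is the standard additive character. Multiplicative characters of a field and of its extensions are identified through the norm maps.

\begin{thm}[{\cite[Theorem 1]{RL}, one-variable case}]\label{gauss}
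Let $\vartheta_1,\dots,\vartheta_s$ be multiplicative characters of a finite field $\F$, and let $k_1,\dots,k_s$ be positive integers. Suppose that the formal sums $\sum_{\xi^{k_i}=\vartheta_i}\xi$, taken over characters of finite extensions of $\F$, are linearly independent over $\mathbb Q$. Let $\F_q$ run through the extensions of $\F$, and let $\chi$ range over its characters for which all $\vartheta_i\chi^{k_i}$ are nontrivial. Then the vectors $(q^{-1/2}g(\vartheta_i\chi^{k_i}))_{i\le s}$ become equidistributed on the $s$-torus as $q\to\infty$.
\end{thm}

\begin{lemma}\label{lem:sets}
Let $\beta_1,\dots,\beta_H$ be unimodular and let $\eta>0$. There are a finite abelian group $\Gamma$, disjoint nonempty sets $S_0,S_1\subset\Gamma$ of equal size, and a unimodular function $\lambda$ on $S_0\cup S_1$ with the following property. For characters $\xi$ of $\Gamma$, the sums
\[
a_k(\xi)=\sum_{x\in S_0}\lambda(x)^k\xi(x),\qquad
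b_k(\xi)=\sum_{x\in S_1}\lambda(x)^k\xi(x)
\]
satisfy $\sum_\xi\min_\pm|b_k\pm\beta_ka_k|^2\le\eta\sum_\xi|a_k|^2$ for $1\le k\le H$.
\end{lemma}

\begin{proof}
Choose an odd prime $\ell>H$ with $8/(\ell-1)<\eta$. Take a prime field whose order is $1$ modulo $\ell$, and a character $\vartheta$ of order $\ell$. We apply Theorem \ref{gauss} to the pairs $(\vartheta^{ck},k)$, with $0\le c\le\ell-2$ and $1\le k\le H$.

Since $k$ is smaller than the characteristic, some extension has a character $\xi_0$ of order $k$. The character $\vartheta^c\xi_0$ occurs in the formal sum indexed by $(c',k')$ exactly when $c'=c$ and $k\mid k'$. Considering the largest $k$ in a linear relation proves independence. So we can choose $q$ and $\chi$ with $q^{-1/2}g(\vartheta^{ck}\chi^k)$ arbitrarily close to $1$ for even $c$, and to $\beta_k$ for odd $c$.

Take
\[
\Gamma=\F_q\times\Z/\ell,\qquad S_0=\F_q^\times\times\{0,2,\dots,\ell-3\},\qquad S_1=S_0+(0,1),
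\]
and $\lambda(y,c)=\chi(y)\vartheta(y)^c$. The characters of $\Gamma$ are $\xi(y,c)=\psi(ty)z^c$, with $t\in\F_q$ and $z^\ell=1$. For $t=0$, both sums vanish. For $t\ne0$, put $u=z\,\overline{\vartheta(t)}^{\,k}$ and $E(u)=1+u^2+\dots+u^{\ell-3}$. Up to arbitrarily small errors,
\[
q^{-1/2}\chi(t)^ka_k=E(u),\qquad q^{-1/2}\chi(t)^kb_k=\beta_kuE(u).
\]
As $z$ varies, $u$ runs through the $\ell$th roots of unity, and $\sum_u|E(u)|^2=\ell(\ell-1)/2$. Also $\min_\pm|u\pm1|\,|E(u)|\le|(u^2-1)E(u)|\le2$. The required ratio is therefore at most $8/(\ell-1)$, plus an arbitrarily small error.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:merge}]
By induction, it suffices to reduce the number of members by one. By \eqref{E1}, we may assume that the members are trigonometric polynomials of period $T$ and degree at most $H$. Write $v^i=(w^i,\cG w^i)$ and $Q(w,r)=|w|^2-\rho_1^2|r|^2$. Choose a unimodular $\beta_k$ that makes the cross term purely imaginary, so that
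\begin{equation}\label{cross}
Q(v_k^1\pm\beta_kv_k^2)=Q(v^1_k)+Q(v_k^2).
\end{equation}

Apply Lemma \ref{lem:sets}. To each $x\in S_0\cup S_1$ associate the time shift that multiplies the $k$th Fourier coefficient by $\lambda(x)^k$. Let $V^1(x,\cdot)$ be the shifted $v^1$ on $S_0$, the shifted $v^2$ on $S_1$, and zero elsewhere. For $i\ge3$, let $V^i(x,\cdot)$ be the shifted $v^i$ on $S_0$, and zero elsewhere. Each $V^i(x,\cdot)$ is an input-output pair of $\cG$. The Fourier coefficients in $(x,t)$ are
\[
|\Gamma|^{-1}(a_kv_k^1+b_kv_k^2)\quad\text{and}\quad|\Gamma|^{-1}a_kv_k^i\quad(i\ge3).
\]
Multiply the weight of the family by $|\Gamma|/|S_0|$. By Parseval, the input power at index $k$, summed over $\xi$ and the members, is still $\mu_k$.

For $1\le|k|\le H$, consider the weighted sum of $Q$ over the members at $(\xi,k)$. By \eqref{cross}, conjugate symmetry and Cauchy--Schwarz, it equals
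\[
\frac{|a_k(\xi)|^2}{\sum_{\xi'}|a_k(\xi')|^2}(\mu_k-\rho_1^2\nu_k),
\]
up to errors whose absolute values sum to $O(\sqrt\eta)$. Indices $|k|>H$ carry no input, and $k=0$ contributes at most $\mu_0$ to the defect. So the defect of this array exceeds the original defect by at most $O(\sqrt\eta)$.

It remains to realize the array in time. Write $\Gamma=\prod_{e=1}^s\Z/n_e$, and put $x(\theta)=(\lfloor n_e\theta_e\rfloor)_e$ for $\theta\in(\R/\Z)^s$. The unimodular functions $\overline{\xi(x(\theta))}$ have Fourier supports in distinct residue classes modulo $(n_1,\dots,n_s)$. Passing to $V^i(x(\theta),t)$ therefore splits each coefficient into scalar multiples with the same total power, in the same way for all members. The bound on the defect is preserved.

For a large integer $R$, restrict to the closed curve $\theta_e=t/(R^eT)$. The index $(l,k)\in\Z^s\times\Z$ receives the frequency $\frac{2\pi}T(k+\sum_el_eR^{-e})$. On any finite set of indices, these frequencies are distinct for large $R$ and tend to $\omega_k$. In particular the curve equidistributes. Approximating our piecewise continuous functions in $L^2$ by trigonometric polynomials shows that the resulting line powers approach those of the array in $\ell^1$.

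Finally, $x(\theta)$ switches at an average rate $O(1/R)$, and all inputs are bounded. By \eqref{E1}, the true outputs differ from the prescribed ones by $o(1)$ in mean square. Taking $\eta$ small and then $R$ large proves the lemma.
\end{proof}

\subsection{From Packets to a Seed}

We place many copies of the packets far apart. Between them we add weak signals, to which the plant responds almost linearly, so as to obtain the seed inequality at every harmonic.

\begin{proof}[Proof of Lemma \ref{lem:close}]
Let $\sW(\omega)$ and $\sN(\omega)$ be the matrices with columns $\hat w_i$ and $\wh{\cN w_i}$. The first is smooth and the second is continuous. In the Frobenius norm, \eqref{point} says that $\|\sW-K\sN\|_F<\epsilon\|\sN\|_F$ on $\cB$. Define
\[
\mathcal E_\omega(y)=\{\phi\in\C^m:|\phi|<\rho|y+G(j\omega)\phi|\}.
\]
Since $\rho\|G\|_{H_\infty}<1$, this set is convex. It is empty for $y=0$ and contains $0$ otherwise. Moreover,
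\begin{equation}\label{ball}
y\ne0,\quad|\phi-Ky|\le5\epsilon|y|\quad\Longrightarrow\quad\phi\in\mathcal E_\omega(y).
\end{equation}
Indeed, with $r=y+G\phi$ we have $\phi-Xr=(I-XG)(\phi-Ky)$, so $|\phi|\le\rho_1|r|+10\epsilon|y|$. If $|\phi|\ge\rho|r|$, then $|y|\le2|\phi|/\rho$ and $\rho|\phi|\le(\rho_1+20\epsilon)|\phi|$. This forces $\phi=0$ and $y=0$.

\emph{Step 1: One frequency.} Call $\phi\in C_c^\infty(\C^M;\C^m)$ \emph{admissible at $\omega$} if $\phi(e^{jt}\zeta)=e^{jt}\phi(\zeta)$ for all real $t$, and $\phi(\zeta)\in\mathcal E_\omega(\sN\zeta)$ throughout $\supp\phi$. Admissible functions form a convex set. Fix $\omega\in\cB$, and let $\zeta$ be a standard complex Gaussian vector. We claim that $\sW(\omega)$ is an interior point of the convex set of moments $\E[\phi(\zeta)\zeta^*]$ of admissible functions.

For a nonzero $m\times M$ matrix $Y$, put $V=|Y\zeta||\sN\zeta|/(\|Y\|_F\|\sN\|_F)$. The Gaussian fourth moment formula gives $\E V^2\ge1$. Each normalized squared factor is a convex combination of standard exponential variables, so $\E V^4\le24$. H\"older's inequality gives $\E V\ge24^{-1/2}>1/5$. Therefore
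\[
\phi_Y(\zeta)=K\sN\zeta+5\epsilon|\sN\zeta|\frac{Y\zeta}{|Y\zeta|}
\]
satisfies
\[
\Re\langle Y,\E[\phi_Y\zeta^*]\rangle\ge\Re\langle Y,K\sN\rangle+\epsilon\|Y\|_F\|\sN\|_F>\Re\langle Y,\sW\rangle .
\]
Multiply $\phi_Y$ by a smooth cutoff with values in $[0,1]$, invariant under $\zeta\mapsto e^{jt}\zeta$ and compactly supported in $\{Y\zeta\ne0,\ \sN\zeta\ne0\}$. The product is admissible by \eqref{ball}, and a large enough cutoff retains the strict inequality. As $Y$ was arbitrary, the claim follows by separation.

\emph{Step 2: All frequencies.} Choose finitely many admissible functions whose moments are the vertices of a simplex with $\sW(\omega)$ in its interior. They remain admissible near $\omega$. Now replace the Gaussian by
\[
\zeta_i(z)=N^{-1/2}\sum_{a=1}^Nz_{i,a},
\]
where the $z_{i,a}$ are independent and uniform on the unit circle. By the central limit theorem, the vertices converge to their Gaussian values. So for large $N$, the barycentric coordinates of $\sW$ are positive and smooth on a fixed neighborhood of $\omega$, with derivatives bounded independently of $N$.

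Cover $\cB$ by finitely many such neighborhoods and use a partition of unity. Then average the resulting function with $\overline{\phi(-\omega,\bar\zeta)}$. Since $\sW=0$ off $\cB$, we obtain
\[
\phi(\omega,\zeta)=\sum_l\alpha_l(\omega)\phi_l(\zeta),\qquad
\E[\phi(\omega,\zeta)\zeta^*]=\sW(\omega)\quad(\omega\in\R),
\]
with $\phi(-\omega,\bar\zeta)=\overline{\phi(\omega,\zeta)}$. Here each $\phi_l$ is admissible on a compact set $V_l$, and the finite list of pairs $(\phi_l,V_l)$ does not depend on $N$. The $\alpha_l\ge0$ are smooth and supported in $V_l$, have sum at most $1$, and are bounded in $C^2$ uniformly in $N$.

There is $\delta>0$, independent of $N$, such that
\begin{equation}\label{margin}
|\phi|+\delta\le\rho|\sN\zeta+G\phi|\quad\text{wherever }\phi(\omega,\zeta)\ne0 .
\end{equation}
To see this, consider all $(\omega,\zeta)\in\bigcup_lV_l\times\supp\phi_l$, together with all coefficients $\alpha_l\ge0$ that sum to at most $1$ and vanish when $\omega\notin V_l$. This set is compact, and convexity of $\mathcal E_\omega$ gives the strict inequality at each of its points.

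\emph{Step 3: The added signals are weak.} Expand
\begin{equation}\label{expand}
\sqrt N\,\phi(\omega,\zeta(z))=\sum_{\sigma\in\Z^{MN}}\hat u_\sigma(\omega)z^\sigma .
\end{equation}
The series converges uniformly, and each $u_\sigma$ is real. If $\sigma$ is the unit vector at $(i,a)$, symmetry in $a$ gives $\hat u_\sigma=\E[\phi\bar\zeta_i]=\hat w_i$.

Only indices whose entries sum to $1$ occur, so every other index has $|\sigma|_1\ge3$. For such an index, let $b_\sigma=\max_l\sqrt N|\E[\phi_l(\zeta)z^{-\sigma}]|$. Select at most three coordinates on which the absolute values of the entries of $\sigma$ sum to at least $3$. Expand $\phi_l$ to second order in the contributions of these coordinates to $\zeta$. The Taylor polynomial is orthogonal to $z^\sigma$, and the remainder is $O(N^{-3/2})$. Hence $b_\sigma\lesssim1/N$, while Parseval gives $\sum b_\sigma^2\lesssim N$. Since $|u_\sigma(t)|\lesssim b_\sigma(1+|t|)^{-2}$, \eqref{E3} yields
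\begin{equation}\label{weak}
\sum_{|\sigma|_1\ge3}\|\cN u_\sigma\|_2^2\lesssim\sum b_\sigma^4\lesssim1/N .
\end{equation}

\emph{Step 4: The seed.} Choose $\theta\in\R^{MN}$ whose entries, together with $1$, are rationally independent. Put $\zeta^{(k)}=\zeta(e^{-2\pi jk\theta})$, and define real $T$-periodic signals $v$ and $y$ by
\[
Tv_k=\sqrt N\,\phi(\omega_k,\zeta^{(k)}),\qquad
Ty_k=\sqrt N\,\sN(\omega_k)\zeta^{(k)} .
\]
The frequencies of $v$ lie in a bounded set independent of $N$ and $T$. The signal $y$ is the periodization of $\sum_{i,a}(\cN w_i)(t-T\theta_{i,a})$.

Truncate \eqref{expand} to finitely many terms, including all unit vectors, with uniform error at most $1/N$. There are $O(T)$ relevant harmonics. So $v$ differs by $O(1/N)$, both in $L^2(0,T)$ and uniformly, from the periodization of the finite sum $\sum_\sigma u_\sigma(t-T\sigma\cdot\theta)$.

As $T\to\infty$ with $N$ fixed, these pieces move apart on the circle. By \eqref{E1}, the response to their sum differs from the sum of their responses by $o(1)$ in $L^2(0,T)$. The individual responses also become orthogonal. By \eqref{weak} we can therefore take $T\ge N$ so large that
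\[
\|\cN v-y\|_2\lesssim N^{-1/2},\qquad\|v\|_\infty\lesssim1,\qquad
\sqrt N\lesssim\|v\|_2\lesssim\sqrt N .
\]
The lower bound holds because \eqref{point} forces some $w_i$ to be nonzero.

Obtain $w$ from $v$ by deleting the harmonics where $T|(\cN v-y)_k|>\delta\sqrt N/(2\rho)$. Since $T|v_k|\lesssim\sqrt N$, at each deleted harmonic we have $|v_k|\lesssim|(\cN v-y)_k|$. Thus $\|w-v\|_2\lesssim N^{-1/2}$. The same bound holds uniformly in time, because the bandwidth is fixed. By \eqref{E3},
\[
T|(\cN w-\cN v)_k|\le\|\cN w-\cN v\|_1\lesssim1 .
\]
Wherever $w_k\ne0$, \eqref{margin} now gives
\[
\rho T|(\cG w)_k|\ge T|w_k|+\tfrac12\delta\sqrt N-O(1)>T|w_k|
\]
for large $N$. Finally, the mean of $w$ has energy $O(N/T)=O(1)$ per period, while $\|w\|_2^2\gtrsim N$. So $w$ is nonconstant, and it is a seed.
\end{proof}

\section{ILLUSTRATIVE EXAMPLE}

Let $b>1$ and $\sigma(v)=\sqrt{1+v^2}-1$, and consider
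\[
\dot x_1=-bx_1+w,\qquad
\dot x_2=-x_2+\sigma\big(w-(b-1)x_1\big),\qquad r=x_2 .
\]
This cascade satisfies Assumption \ref{asm}. With $H(s)=(s+1)/(s+b)$, its input-output map is
\[
\cG w=\frac1{s+1}\,\sigma(Hw).
\]

The linearization is $G=0$, so no attack of any size makes the origin unstable. The unscaled $L^2$ gain is $1$. It is at most $1$ because $|\sigma(v)|\le|v|$, and long bursts of a large, fast square wave approach this value. The ordinary small gain theorem thus certifies safety only for attacks of norm below $1$.

The scaling $D=H$ gives $D\cG D^{-1}v=(s+b)^{-1}\sigma(v)$, so $\gamma_*\le1/b$. For $\rho>b$, the equation $w=\rho\,\sigma(w/b)$ has a positive solution. The static attack $w=\rho r$ then has a second equilibrium, and Theorem \ref{main}(i) gives $\gamma_*\ge1/b$.

The exact threshold is therefore $b$, while the linearization suggests $\infty$ and the unscaled gain suggests $1$. In this example a seed is explicit. For $\rho>b$ and $0<\omega<\sqrt{\rho^2-b^2}$, take $w=a+\eta\cos\omega t$, first choosing $a$ large and then $\eta$ small. Lemma \ref{lem:seed} turns it into a third-order attack of norm below $\rho$ that sustains an oscillation at frequency $\omega$.

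\section{CONCLUSION}

For real analytic, globally Lipschitz, incrementally exponentially stable systems with a linear output, the scaled gain determines the vulnerability to unstructured LTI feedback. Attacks of norm below $1/\gamma_*$ preserve global asymptotic stability. Every larger budget contains a finite-dimensional attack that sustains a periodic oscillation.

We have not bounded the order of the attack, shown that the orbit attracts nearby solutions, or decided what happens at norm exactly $1/\gamma_*$. Structured attacks are not covered, nor are vector fields of superlinear growth such as the cubic example of \cite{GR}. These are natural subjects for further work.

\begin{thebibliography}{99}
\bibitem{ZDG} K. Zhou, J. C. Doyle, and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\bibitem{GR} G. Glenn and E. J. Reid, ``$H_\infty$ minimal destabilizing feedback for vulnerability analysis and attack design of nonlinear systems,'' arXiv:2603.28891, 2026.
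\bibitem{Shamma} J. S. Shamma, ``The necessity of the small-gain theorem for time-varying and nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 36, no. 10, pp. 1138--1147, 1991.
\bibitem{SZ} J. S. Shamma and R. Zhao, ``Fading-memory feedback systems and robust stability,'' \emph{Automatica}, vol. 29, no. 1, pp. 191--200, 1993.
\bibitem{MT} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol. 3, no. 3, pp. 301--319, 1993.
\bibitem{PT} K. Poolla and A. Tikku, ``Robust performance against time-varying structured perturbations,'' \emph{IEEE Trans. Autom. Control}, vol. 40, no. 9, pp. 1589--1602, 1995.
\bibitem{KS} S. Z. Khong and A. van der Schaft, ``The converse of the passivity and small-gain theorems for input-output maps,'' \emph{Automatica}, 2018; arXiv:1707.00148.
\bibitem{KK} S. Z. Khong and C.-Y. Kao, ``Converse theorems for integral quadratic constraints,'' arXiv:1905.10600, 2019.
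\bibitem{BCMS} A. R. Bergen, L. O. Chua, A. I. Mees, and E. W. Szeto, ``Error bounds for general describing function problems,'' Memorandum UCB/ERL M81/55, University of California, Berkeley, 1981.
\bibitem{Pisier} G. Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol. 49, pp. 237--323, 2012.
\bibitem{RL} A. Rojas-Le\'on, ``Equidistribution and independence of Gauss sums,'' arXiv:2207.12439.
\bibitem{Rugh} W. J. Rugh, \emph{Nonlinear System Theory: The Volterra/Wiener Approach}. Johns Hopkins University Press, 1981.
\end{thebibliography}

\end{document}
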